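# Optimal Search in Regularized Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble may draw its base predictors from $K$ families at almost no statistical cost, but every family examined during training requires fitting a predictor. We determine, up to logarithmic factors, how many fits are needed. If a target ensemble gives the families total weights $u_1\ge\dots\ge u_K$, then reaching its regularized loss within $\epsilon$ takes

$$\widetilde\Theta\bigg(\frac{(\sum_k u_k)^2}{\epsilon}+K\min_{s\ge0}\Big\{1+s+\Big(\frac1\epsilon\sum_{k>s}u_k^2\Big)^{1/2}\Big\}\bigg)$$

fits. The lower bound holds for every weight vector and every randomized algorithm. The upper bound is attained by one algorithm, ARGB, which learns its sampling distribution, does not know the weights, and tolerates approximate base learners. When the target uses few families, the cost of the search is additive in $K$, whereas it is multiplicative for every fixed sampling distribution. With unequal fitting costs, the training time is governed by a weighted average of their square roots. The method also yields a coordinate descent algorithm that exploits a sparse solution without any restricted eigenvalue assumption.

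## 1 Introduction

Gradient Boosting (GB) [Friedman, 2001] builds a predictor by repeatedly fitting a base predictor to the gradient of a loss. Its accuracy depends on the family from which these predictors are drawn, and libraries such as XGBoost [Chen and Guestrin, 2016] leave that choice to cross-validation. An alternative is to offer $K$ families at once, for example trees of different sizes, leaf norms or feature sets. The resulting learning bounds depend on the average complexity of the families under the mixture weights, and only logarithmically on $K$ [Cortes et al., 2014, 2019].

The obstacle is computational, since finding the best predictor in a round takes $K$ fits. The Regularized Gradient Boosting algorithm (RGB) of Cortes, Mohri, and Storcheus [2019] therefore samples a few families in each round, with probabilities proportional to Lipschitz constants, following Nesterov [2012]. Fixed distributions are also used by Lu and Mazumder [2018] and Parnell et al. [2020]. Sampling makes rounds cheaper, but it can increase their number by the same factor. Bandit rules have been proposed as well [Busa-Fekete and Kégl, 2010, Salehi et al., 2018]. To our knowledge, their worst-case guarantees still multiply the dependence on $K$ by the dependence on the accuracy.

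This raises the question of whether families that turn out to be useless can be nearly free computationally, as they are statistically. We answer it by determining the optimal number of fits for every distribution of the target's weight among the families. For a target of unit weight that uses $s$ families, $\widetilde O(Ks+1/\epsilon)$ fits suffice. The second term is required even when the families are known. Any fixed sampling distribution needs $\Omega(K/\epsilon)$ fits, already for $s=1$.

The closest earlier results concern minimizing the maximum of $K$ Lipschitz convex functions to accuracy $\gamma$. This takes $\widetilde\Theta(K\gamma^{-2/3}+\gamma^{-2})$ exact value and subgradient queries [Carmon et al., 2021, Asi et al., 2021]; see Carmon et al. [2024] for the simplex. For the support functions of the families, it is a dual form of our problem, with $\epsilon=\gamma^2$. That count is the worst case of our formula over all weight vectors, and we do not claim its exponents as new. Our bound is polynomially smaller for sparse or rapidly decaying weights when $K$ is large. It is also tight for each weight vector separately, and it needs only a constant-factor approximation from the base learner.

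Our algorithm has two antecedents. Increasing the weights of violated constraints to locate a small solution is due to Clarkson [1995]; see also Brönnimann and Goodrich [1995]. Charging exceptionally large violations to a second potential is the width reduction idea of Christiano et al. [2011]. Here, the second potential is the training objective itself.

Section 2 defines the objective and the search model. Section 3 states the matching upper and lower bounds. Section 4 presents the algorithm and an accelerated variant for proximal steps. Section 5 applies the results to margin bounds and feature sampling. All proofs are in the Appendix.

## 2 Boosting with Many Families

In this section, we describe the objective and the way an algorithm accesses the families.

### 2.1 Regularized Objective

We identify a predictor with the vector in $\mathbb R^m$ of its values on the training sample. Let $\mathcal H_1,\dots,\mathcal H_K$, with $K\ge2$, be nonempty compact sets of predictors, each closed under negation. They may be infinite, as are the families of trees with a bounded number of nodes and a bounded leaf norm.

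Let $\mathcal L\colon\mathbb R^m\to\mathbb R$ be convex and differentiable, with

$$\mathcal L(F+ah)\le\mathcal L(F)+a\langle\nabla\mathcal L(F),h\rangle+\frac{a^2}{2}\tag{1}$$

for all $F$, all $a\ge0$ and all $h\in\bigcup_k\mathcal H_k$. If the smoothness constant of family $k$ is $C_k$, we obtain (1) by dividing its predictors by $\sqrt{C_k}$.

An *ensemble* $\alpha$ is a finite list of predictors, each with a family index and a nonnegative weight. We write $F_\alpha$ for their weighted sum. The *profile* $u(\alpha)\in\mathbb R_+^K$ records the total weight given to each family. For penalties $\beta_k\ge0$, the objective is

$$L(\alpha)=\mathcal L(F_\alpha)+\sum_{k=1}^K\beta_ku_k(\alpha).\tag{2}$$

Taking $\beta_k$ proportional to a bound on the Rademacher complexity of $\mathcal H_k$ gives the objective of RGB.

For a profile $u$ with sorted entries $u_{(1)}\ge\dots\ge u_{(K)}$, define

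$$\sigma_s(u)=\Big(\sum_{j>s}u_{(j)}^2\Big)^{1/2}.$$

Thus $\sigma_s(u)=0$ when at most $s$ families are used. The number of predictors taken from those families is unrestricted.

### 2.2 Search Model

A *call* to family $k$ sends a vector $g$ to its base learner, which returns $h\in\mathcal H_k$ with

$$\langle g,h\rangle\ge\kappa\max_{h'\in\mathcal H_k}\langle g,h'\rangle.\tag{3}$$

Here $\kappa\in(0,1]$ is fixed, and the base learner is *exact* if $\kappa=1$. We take its answer to be a function of $(k,g)$.

The call costs a positive integer $c_k$, so a scan of all families costs $\Gamma=\sum_kc_k$. We write budgets as $T=N\Gamma$ with $N$ a positive integer. Under *unit costs*, $c_k=1$ and $\Gamma=K$. Throughout, $\Lambda=\log_2(2K)$.

We compare with an arbitrary target ensemble $\alpha^*$ through the *excess*

$$\Delta(\alpha)=L(\alpha)-\mathcal L(F_{\alpha^*})-\frac1\kappa\sum_k\beta_ku_k(\alpha^*).\tag{4}$$

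If the base learners are exact, or if the penalties vanish, this is $L(\alpha)-L(\alpha^*)$. We assume that a positive bound $\epsilon_0\ge\Delta(0)$ is available. For a nonnegative loss, one can take $\epsilon_0=\mathcal L(0)$.

## 3 Computational Guarantees

Our first result is the guarantee for Adaptive RGB (ARGB), which is given as Algorithm 1 in the next section.

**Theorem 1.** *Fix positive integers $N,J$ and $\delta\in(0,1)$, and let $T=N\Gamma$. The expected cost of ARGB is $2TJ\lceil\log_2(J/\delta)\rceil$. For every target with profile $u$ and $\Delta(0)\le\epsilon_0$, and every integer $s\ge0$ with $16\Lambda(s+1)\le N$, its output satisfies, with probability at least $1-\delta$,*

$$\Delta(\alpha)\le\max\bigg\{2^{-J}\epsilon_0,\ \frac{1024}{\kappa^2}\bigg(\frac{\big(\sum_ku_k\sqrt{c_k}\big)^2}{T}+\frac{\Lambda\,\sigma_s(u)^2}{N^2}\bigg)\bigg\}.\tag{5}$$

The algorithm does not use $u$, $s$ or $\kappa$. The first term in parentheses is the cost of building the ensemble. An expensive family contributes to it in proportion to its weight, just as a complex family contributes to the learning bound. The second term is the cost of finding the families. It decreases quadratically in $N$, although the algorithm has no momentum, and the $s$ heaviest families do not appear in it.

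Both terms are necessary. In the next theorem, an algorithm may be randomized, may know $\mathcal L$, the penalties and the sorted profile, and may send arbitrary vectors to the base learners. It sees the families only through calls, and it outputs an ensemble of predictors it has received or their negatives.

**Theorem 2.** *Fix $u\in\mathbb R_+^K$ and an algorithm that spends at most $T=N\Gamma$. Each statement below holds on some instance with the squared loss, exact base learners and $\Delta(0)\le\|u\|_1^2$.*

1. *For a target with profile $u$,*
$$\mathbb E[\Delta(\alpha)]\ge\frac{\big(\sum_ku_k\sqrt{c_k}\big)^2}{18\,T}.$$
2. *Under unit costs, for a target whose sorted profile is entrywise at most that of $u$,*
$$\mathbb E[\Delta(\alpha)]\ge\frac{\sigma_{16N}(u)^2}{1600\,N^2}.$$
3. *Under unit costs, suppose that the sequence of families called is chosen independently of the answers. Then, for a target of weight $\|u\|_1$ that uses a single family,*
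$$\mathbb E[\Delta(\alpha)]\ge\frac{K\|u\|_1^2}{8\,T}.$$

The third statement covers exhaustive search, and it covers RGB with any fixed distribution and any number of candidates per round. Up to logarithms, these methods can be $K$ times slower than ARGB.

For unit costs and exact base learners, let $T^*(u,\epsilon)$ be the least positive multiple of $K$ such that some algorithm making that many calls achieves $\mathbb E[\Delta(\alpha)]\le\epsilon$. This is required for all instances and targets with $\Delta(0)\le\epsilon_0$ and with sorted profile entrywise at most that of $u$.

**Corollary 3.** *For every $u$ and $\epsilon>0$ with $\max\{\|u\|_1^2,\epsilon\}\le\epsilon_0$,*

$$T^*(u,\epsilon)=\widetilde\Theta\bigg(\frac{\|u\|_1^2}{\epsilon}+K\min_{s\ge0}\Big\{1+s+\frac{\sigma_s(u)}{\sqrt\epsilon}\Big\}\bigg),$$

*where the hidden factors are polylogarithmic in $K$ and $\epsilon_0/\epsilon$.*

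Table 1 evaluates this formula. The two baseline columns are the usual upper bounds $K\|u\|_1^2/\epsilon$ and $K\|u\|_2^2/\epsilon$. The last row follows from $\sigma_s(u)\le\|u\|_1/\sqrt{s+1}$ and from the first row with $s\approx\epsilon^{-1/3}$.

**Table 1:** Number of calls for $\|u\|_1=1$, up to constants and logarithms.

| Profile | Exhaustive search | Uniform sampling | Optimal (ARGB) |
|---|---|---|---|
| Uniform on $s\le1/\epsilon$ families | $K/\epsilon$ | $K/(s\epsilon)$ | $1/\epsilon+K\min\{s,(s\epsilon)^{-1/2}\}$ |
| $u_{(j)}\propto 2^{-j}$ | $K/\epsilon$ | $K/\epsilon$ | $1/\epsilon+K$ |
| $u_{(j)}\propto j^{-p}$, $p>1$ | $K/\epsilon$ | $K/\epsilon$ | $1/\epsilon+K\epsilon^{-1/(2p+1)}$ |
| Worst case | $K/\epsilon$ | $K/\epsilon$ | $1/\epsilon+K\epsilon^{-1/3}$ |

## 4 Algorithm

### 4.1 Learning the Sampling Distribution

At an ensemble $\alpha$, let $h_k$ be the answer of family $k$ to $g=-\nabla\mathcal L(F_\alpha)$. Define the *gain* of the family by

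$$G_k=\max\{\langle g,h_k\rangle-\beta_k,\,0\}.$$

Call $\alpha$ *shrunk* if $\lambda=1$ minimizes $L(\lambda\alpha)$ over $[0,1]$. Rescaling the ensemble in this way is standard in generalized conditional gradient methods [Zhang et al., 2012].

**Lemma 4.** *Adding $h_k$ with weight $e\in[0,G_k]$ decreases $L$ by at least $e^2/2$. If $\alpha$ is shrunk and the target has profile $u$, then $\Delta(\alpha)\le\frac1\kappa\sum_ku_kG_k$.*

While the excess is large, the families of the target therefore have large gains on average. ARGB keeps a sampling weight for each family and calls at most two families per round. The first is drawn uniformly, and its weight is multiplied by a factor that increases with its gain. The second is drawn according to the weights.

If the second draw usually has a large gain, the objective decreases quickly. Otherwise, the total sampling weight grows slowly, so no family can have its weight doubled more than about $\Lambda$ times. Each family is then left with an unusually large gain for only $O(\Gamma\Lambda)$ rounds in expectation. For the $s$ heaviest families, the analysis discards these rounds. For the others, it charges them to the progress made by the uniform draw.

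### 4.2 Pseudocode

Algorithm 1 runs in stages, each of which aims to halve the excess.

---

**Algorithm 1** ARGB. Input: $N,J,\delta,\epsilon_0$. Initially, $\alpha=0$ and $T=N\Gamma$.

---

1. **for** $\epsilon=\epsilon_0/2,\dots,\epsilon_0/2^J$, each value repeated $\lceil\log_2(J/\delta)\rceil$ times, **do**
2. &emsp;$b\leftarrow(1,\dots,1)$ and $\eta\leftarrow\Lambda\Gamma/\sqrt{\epsilon T}$
3. &emsp;**for** $t\in[1,T]$ **do**
4. &emsp;&emsp;draw $i$ with $\mathbb P[i=k]=1/\Gamma$, and $j$ with $\mathbb P[j=k]=b_k/(c_k\|b\|_1)$
5. &emsp;&emsp;for $k=i,j$, call family $k$ on $-\nabla\mathcal L(F_\alpha)$ and set $e_k\leftarrow\min\{G_k,\sqrt{2\epsilon}\}$
6. &emsp;&emsp;$b_i\leftarrow b_i\big(1+\min\{1,\eta e_i/\sqrt{c_i}\}\big)$
7. &emsp;&emsp;for the $k\in\{i,j\}$ with the larger $e_k$, add $h_k$ to $\alpha$ with weight $e_k$
8. &emsp;&emsp;$\alpha\leftarrow\lambda\alpha$, where $\lambda$ minimizes $L(\lambda\alpha)$ over $[0,1]$
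9. &emsp;**end for**
10. **end for**

---

When some costs exceed one, the probabilities in Line 4 sum to less than one. The draw is empty with the remaining probability, and the operations involving it are skipped. Each draw has expected cost exactly one. Line 8 is a one-dimensional convex minimization and makes no calls.

### 4.3 Proximal Steps

Cortes et al. [2019] also formulate a boosting step as the minimization of a distance to the gradient plus a convex regularizer. With the squared distance, this is a proximal step, which is tractable for linear and kernel families. Such steps allow the first term of (5) to be accelerated as well.

We state the result for general block coordinate descent. Let $w=(w_1,\dots,w_K)$ have blocks in Euclidean spaces, and let

$$\Psi(w)=f(w)+\sum_k\psi_k(w_k).$$

Each $\psi_k$ is proper, closed, convex and finite at zero. The function $f$ is convex and differentiable, and satisfies $f(w+d)\le f(w)+\langle\nabla f(w),d\rangle+\frac12\|d\|^2$ whenever $d$ is supported on one block. A *step* evaluates one block gradient of $f$ and one proximal map of a multiple of $\psi_k$. An evaluation of $\Psi$ counts as $K$ steps.

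**Theorem 5.** *Given integers $s\ge0$, $N\ge4\Lambda(s+1)$ and $J\ge1$, and given $\epsilon_0>0$, there is an algorithm that takes $O(JKN\log K)$ steps in expectation and returns $w$ with the following property. For every $w^*$ with $\Psi(0)-\Psi(w^*)\le\epsilon_0$, setting $u_k=\|w_k^*\|$,*

$$\Psi(w)-\Psi(w^*)\le\max\bigg\{2^{-J}\epsilon_0,\ \frac{1152}{N^2}\bigg(\frac{(s+1)\Lambda^2\|u\|_1^2}{K}+\sigma_s(u)^2\bigg)\bigg\}.$$

If a minimizer has $s\ge1$ nonzero blocks, accuracy $\epsilon$ is reached in

$$\widetilde O\Big(Ks+\|u\|_1\sqrt{Ks/\epsilon}\Big)\tag{6}$$

steps. This applies to the Lasso, the group Lasso and sparse logistic regression, with no condition on the design beyond normalization. Accelerated coordinate descent has a guarantee of order $K\|u\|_2/\sqrt\epsilon$ [Nesterov, 2012, Fercoq and Richtárik, 2015]. The second term of (6) is smaller by a factor of at least $\sqrt K/s$.

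Bounds that use only the $\ell_1$ norm contain a term of order $(\|u\|_1^2/\epsilon)^{1/3}$ full passes. This is true of the dual bounds of Carmon et al. [2021], and of the recent results for objectives that are smooth in the Euclidean norm on the $\ell_1$ ball [Ouyang, 2026, Martínez-Rubio et al., 2026, Loginov et al., 2026]. The count (6) is smaller when $s\ll(\|u\|_1^2/\epsilon)^{1/3}\ll K/s$.

## 5 Applications

We first return to the learning bounds that motivate the use of many families. Let $r_k>0$ bound the Rademacher complexity of $\mathcal H_k$. For a convex combination with profile $u$ and margin $\rho$, the complexity term in the bounds of Cortes et al. [2014, 2019] is $4\bar r/\rho$, where $\bar r=\sum_ku_kr_k$. ARGB matches this term within a constant factor, at a cost of the same weighted form.

**Corollary 6.** *Let $m\ge2$, let the labels be $y_i\in\{-1,1\}$, and let the predictors take values in $[-1,1]$. Suppose that a convex combination with profile $u$ uses $s$ families and has margin at least $\rho>0$ on every training point. Given $\rho$, $\bar r$ and $\kappa$, ARGB with expected cost*

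$$\widetilde O\bigg(s\sum_kc_k+\Big(\frac{\sum_ku_k\sqrt{c_k}}{\kappa\rho}\Big)^2\bigg)$$

*yields, with probability at least $1-\delta$, a convex combination whose minimum margin $\rho'$ and average complexity $\bar r'$ satisfy*

$$\rho'\ge\frac{\kappa\rho}{4}\qquad\text{and}\qquad\frac{\bar r'}{\rho'}\le\frac4\kappa\cdot\frac{\bar r}{\rho}.$$

*The hidden factors are polylogarithmic in $K$, $m$ and $1/\delta$.*

A second application is feature sampling. Let $\mathcal H_k$ be the decision stumps on feature $k$ of a $d$-dimensional sample, and use the squared loss. After sorting, an exact call takes $O(m)$ time, and Line 8 has a closed form. ARGB then comes within $\epsilon$ of any ensemble of stumps with total weight $R$ on $s$ features in time $\widetilde O(mds+mR^2/\epsilon)$. The standard bound for exhaustive search is $O(mdR^2/\epsilon)$. The features may be arbitrarily correlated.

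## 6 Conclusion

We determined the number of base learner calls needed to boost over many families, for every profile of the target and up to logarithmic factors. The optimum is attained by a multiplicative update of the sampling distribution, and fixed distributions can lose a factor of $K$.

The lower bounds are in an oracle model, so they do not exclude algorithms that share work between families of trees. The upper bound assumes (3), which a top-down tree heuristic need not satisfy with a fixed $\kappa$. We have not determined the optimal search term for unequal costs, nor whether the factor $s+1$ in Theorem 5 is necessary. We have not evaluated the algorithms experimentally.

# A Appendix

## A.1 Proof of Lemma 4

By (1), adding $h_k$ with weight $0<e\le G_k$ changes $L$ by at most $-eG_k+e^2/2\le-e^2/2$.

If $\alpha$ is shrunk, the derivative of $\lambda\mapsto L(\lambda\alpha)$ at $1$ is nonpositive. This gives $\sum_k\beta_ku_k(\alpha)\le\langle g,F_\alpha\rangle$. By convexity, $\mathcal L(F_\alpha)-\mathcal L(F_{\alpha^*})\le\langle g,F_{\alpha^*}-F_\alpha\rangle$. Adding these inequalities and using (3),

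$$\Delta(\alpha)\le\langle g,F_{\alpha^*}\rangle-\frac1\kappa\sum_k\beta_ku_k\le\frac1\kappa\sum_ku_k\big(\langle g,h_k\rangle-\beta_k\big)\le\frac1\kappa\sum_ku_kG_k.\qquad\square$$

## A.2 Proof of Theorem 1

Each round has expected cost two, which gives the stated cost. The objective never increases, and the ensemble is shrunk at the start of every round.

Let $S$ index the $\min\{s,K\}$ largest entries of $u$, and put

$$\bar u=\frac u\kappa,\qquad R=\sum_k\bar u_k\sqrt{c_k},\qquad\sigma=\sigma_s(\bar u),\qquad\epsilon_*=512\Big(\frac{R^2}{T}+\frac{\Lambda\sigma^2}{N^2}\Big).$$

We claim that a stage with $\epsilon\ge\epsilon_*$ that starts with $\Delta\le2\epsilon$ ends with $\Delta\le\epsilon$ with probability at least $1/2$.

At the start of each round, define for every family, whether or not it is called,

$$e_k=\min\{G_k,\sqrt{2\epsilon}\},\qquad\xi_k=\min\{1,\eta e_k/\sqrt{c_k}\},\qquad\pi_k=b_k/\|b\|_1.$$

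Call the round *active* if $\Delta>\epsilon$ at its start. These quantities are determined before the draws of the round, and the active rounds form an initial segment of the stage. For a quantity $X$ depending on the round, let $\mathcal A[X]$ be the expectation of its sum over the active rounds. It suffices to prove $\mathcal A[1]\le T/2$, because a failed stage has $T$ active rounds.

**Step 1: the gains.** All active rounds except the last together decrease the objective by less than $\epsilon$. By Lemma 4, the sum of $\max\{e_i,e_j\}^2$ over these rounds is at most $2\epsilon$, where an empty draw contributes zero. The last active round adds at most $2\epsilon$. Taking conditional expectations over $i$ and over $j$ gives

$$\mathcal A\Big[\sum_ke_k^2\Big]\le4\Gamma\epsilon,\qquad\mathcal A\Big[\sum_k\frac{\pi_ke_k^2}{c_k}\Big]\le4\epsilon.\tag{7}$$

**Step 2: the sampling weights.** Let $b'$ be the weight vector after the last active round, or the initial vector if no round is active. A round increases $\ln\|b\|_1$ by at most $\pi_i\xi_i$. By the Cauchy–Schwarz inequality and (7),

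$$\mathbb E\ln\|b'\|_1\le\ln K+\frac\eta\Gamma\,\mathcal A\Big[\sum_k\frac{\pi_ke_k}{\sqrt{c_k}}\Big]\le\ln K+\frac\eta\Gamma\sqrt{4\epsilon T}=\ln K+2\Lambda.$$

Since $\log_2(1+\xi)\ge\xi$ on $[0,1]$, we also have $\mathbb E\log_2b_k'\ge\mathcal A[\xi_k]/\Gamma$. Using $b_k'\le\|b'\|_1$ and $2/\ln2<3$, we obtain

$$\mathcal A[\xi_k]\le4\Gamma\Lambda\qquad\text{for every }k.\tag{8}$$

**Step 3: counting the active rounds.** By (7), the expected number of active rounds in which some $e_k$ equals $\sqrt{2\epsilon}$ is at most $2\Gamma$. By (8), the expected number in which $\xi_k=1$ for some $k\in S$ is at most $4\Gamma\Lambda s$.

In any other active round, $e_k=G_k$ for all $k$. Moreover, each $k$ satisfies either $e_k=\sqrt{c_k}\,\xi_k/\eta$, or both $\xi_k=1$ and $k\notin S$. Lemma 4 then gives

$$\epsilon<\sum_k\bar u_ke_k\le\frac1\eta\sum_k\bar u_k\sqrt{c_k}\,\xi_k+\sum_{k\notin S}\bar u_k\sqrt{\xi_k}\,e_k.$$

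By (7), (8) and the Cauchy–Schwarz inequality, the expected number of such rounds is at most

$$\frac1\epsilon\bigg(\frac{4\Gamma\Lambda R}{\eta}+\sqrt{4\Gamma\Lambda\sigma^2}\,\sqrt{4\Gamma\epsilon}\bigg)=4R\sqrt{\frac T\epsilon}+4\Gamma\sigma\sqrt{\frac\Lambda\epsilon}.$$

Adding the three counts and dividing by $T=N\Gamma$,

$$\frac{\mathcal A[1]}{T}\le\frac{2+4\Lambda s}{N}+\frac{4}{\sqrt\epsilon}\bigg(\frac{R}{\sqrt T}+\frac{\sigma\sqrt\Lambda}{N}\bigg)\le\frac14+4\sqrt{\frac{2\epsilon_*}{512\,\epsilon}}\le\frac12.$$

This proves the claim.

**Step 4: combining the stages.** Consider a level $\epsilon=2^{-l}\epsilon_0\ge\epsilon_*$ that is entered with $\Delta\le2\epsilon$. All its repetitions fail with probability at most $\delta/J$. Hence, with probability at least $1-\delta$, every such level ends with $\Delta\le\epsilon$.

Let $l$ be the last such level, or zero if there is none. Either $l=J$ or $2^{-l}\epsilon_0<2\epsilon_*$. Later stages do not increase the objective, so $\Delta\le\max\{2^{-J}\epsilon_0,2\epsilon_*\}$, which is (5). $\square$

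## A.3 Proof of Theorem 2

All instances have $\mathcal L(F)=\frac12\|y-F\|^2$ and predictors of norm at most one, so (1) holds. They also have $F_{\alpha^*}=y$, so $\Delta(0)\le\frac12\|y\|^2\le\|u\|_1^2$. We may assume that the claimed bound is positive.

Statements 1 and 3 use the standard sparsity argument for conditional gradient methods [Jaggi, 2013]. Statement 2 uses hidden chains, in the manner of Woodworth and Srebro [2016] and Carmon et al. [2021], with many chains fitted to the profile.

**Statement 1.** Let $R=\sum_ku_k\sqrt{c_k}$ and $\beta_k=0$. Give family $k$ the zero vector and

$$n_k=\Big\lceil\frac{4Tu_k}{R\sqrt{c_k}}\Big\rceil$$

basis vectors with their negatives, using different basis vectors for different families. The target gives each basis vector of family $k$ the weight $\omega_k=u_k/n_k\le R\sqrt{c_k}/(4T)$. Note that $\sum_kn_kc_k\le4T+\Gamma\le5T$.

The sum of $\omega_k\sqrt{c_k}$ over all basis vectors is $R$. Over those received, it is at most $R/4$, since their costs sum to at most $T$. By the Cauchy–Schwarz inequality, the sum of $\omega_k^2$ over the others is at least $(3R/4)^2/(5T)$. The output is orthogonal to these vectors, so $\Delta(\alpha)\ge9R^2/(160T)\ge R^2/(18T)$.

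**Statement 3.** Let $\beta_k=0$, let $\mathbf e_0,\dots,\mathbf e_{2N}$ be orthonormal, and let $y=\frac{\|u\|_1}{2N}\sum_{i\ge1}\mathbf e_i$. Some family is called at most $N$ times in expectation. Let that family be $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{2N}\}$, and let all others be $\{\pm\mathbf e_0\}$. In expectation, at least $N$ of its basis vectors are not received. Therefore

$$\mathbb E[\Delta(\alpha)]\ge\frac N2\Big(\frac{\|u\|_1}{2N}\Big)^2=\frac{K\|u\|_1^2}{8T}.$$

**Statement 2.** Let $n=8N$. Since $\sigma_{2n}(u)>0$, we have $K>2n$. Set $P=\lfloor K/(2n)\rfloor\ge1$ and $a_p=u_{(pn)}$. The $a_p$ are nonincreasing and $\lfloor K/n\rfloor\le3P$, so

$$\sigma_{16N}(u)^2\le n\sum_{p\le K/n}a_p^2\le3n\sum_{p\le P}a_p^2.\tag{9}$$

*Construction.* Draw a uniformly random orthonormal system $\mathbf e_{p,i}$ in $\mathbb R^m$, for $1\le p\le P$ and $0\le i<n$, and put $\mathbf e_{p,n}=0$. Chain $p$ consists of the links

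$$h_{p,i}=\frac{\mathbf e_{p,i-1}-\mathbf e_{p,i}}{\sqrt2},\qquad1\le i\le n.$$

Independently, assign the $Pn\le K/2$ links to families by a uniformly random injection. The target gives weight $a_p$ to each link of chain $p$. Its sorted profile is at most that of $u$, and $y=\sum_pa_p\mathbf e_{p,0}/\sqrt2$.

Let all penalties equal a small $\beta>0$, so that $L(\alpha^*)\le\beta\|u\|_1$. Let $\zeta=\min\{1,\beta/\|y\|\}$. Each family consists of the ball of radius $\zeta$ about the origin, together with its link and the negative of that link, if it has one. The base learner answers $0$ to the query $0$ and uses a fixed rule for other ties.

*An idealized run.* Keep a counter $\ell_p$ for each chain, initially zero. When the family called holds $h_{p,\ell_p+1}$, increase $\ell_p$ by one. Then answer the call as if all links $h_{p,i}$ with $i>\ell_p$ were absent. Say that $\mathbf e_{p,i}$ is revealed once $i\le\ell_p$.

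The idealized run depends on the orthonormal system only through the revealed vectors. Condition on these, on the assignment and on the algorithm's coins. Each nonzero unrevealed vector $\mathbf e$ is then uniform on the unit sphere of a subspace of dimension at least $m-K$. For the next query $g\ne0$, Markov's inequality gives

$$\mathbb P\big[|\langle g,\mathbf e\rangle|\ge\zeta\|g\|/2\big]\le\frac{4}{\zeta^2(m-K)}.$$

Except with probability $\nu=4TK/(\zeta^2(m-K))$, none of these events occurs during the $T$ calls.

Both endpoints of a link ignored in an answer are unrevealed or zero. Outside the exceptional event, its correlation with $g$ is thus smaller in absolute value than the value $\zeta\|g\|$ attained by the ball. The true and idealized runs then coincide.

*Progress along a chain.* Extend the idealized run beyond $T$ calls by cycling through the families. Fix $p$ and $i$. Condition on the vectors, the coins, the positions of the links of all other chains, and the positions of $h_{p,1},\dots,h_{p,i-1}$.

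This determines the run until $\ell_p$ reaches $i-1$. It also determines the list of families called afterwards, for as long as none of them holds $h_{p,i}$. The position of $h_{p,i}$ is uniform over more than $K/2$ families. Hence the next increase of $\ell_p$ takes more than $K/4$ calls with conditional probability at least $1/2$.

The number of such long waits stochastically dominates a binomial variable with parameters $n$ and $1/2$. With probability at least $1/2$, there are at least $n/2=4N$ of them, and together they take more than $T$ calls. Thus $\mathbb P[\ell_p<n\text{ after }T\text{ calls}]\ge1/2$.

*The cost of unfinished chains.* Suppose that the two runs coincide. Let $U$ be the set of chains with $\ell_p<n$ after $T$ calls, and define

$$v=\sum_{p\in U}\frac{a_p}{\sqrt2\,n}\sum_{i=0}^{n-1}\mathbf e_{p,i}.$$

This vector is orthogonal to every link received, and $\|v\|\le\|y\|$. Hence $|\langle v,h\rangle|\le\beta$ for every predictor $h$ received. It follows that

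$$L(\alpha)\ge\langle v,y-F_\alpha\rangle-\tfrac12\|v\|^2+\beta\|u(\alpha)\|_1\ge\langle v,y\rangle-\tfrac12\|v\|^2=\sum_{p\in U}\frac{a_p^2}{4n}.$$

Since $L\ge0$ in all cases, (9) yields

$$\mathbb E[\Delta(\alpha)]\ge\Big(\frac12-\nu\Big)\frac{\sigma_{16N}(u)^2}{12n^2}-\beta\|u\|_1=(1-2\nu)\frac{\sigma_{16N}(u)^2}{1536N^2}-\beta\|u\|_1.$$

Choose $\beta$ small and then $m$ large, so that the right side is at least $\sigma_{16N}(u)^2/(1600N^2)$. Some fixed instance attains at least this average. $\square$

## A.4 Proof of Corollary 3

Let $M=\min_s\{1+s+\sigma_s(u)/\sqrt\epsilon\}$.

For the upper bound, apply Theorem 1 with a minimizing $s$, with $\delta=\epsilon/(2\epsilon_0)$ and with $J=\lceil\log_2(2\epsilon_0/\epsilon)\rceil$. A value $N=O(\Lambda M+\|u\|_1^2/(K\epsilon))$ makes (5) at most $\epsilon/2$ for every admissible target. The excess never exceeds $\epsilon_0$, so its expectation is at most $\epsilon$. Under unit costs, the number of calls is deterministic.

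For the lower bound, suppose that $KN$ calls suffice. Theorem 2 gives $KN\ge\|u\|_1^2/(18\epsilon)$ and $\sigma_{16N}(u)\le40N\sqrt\epsilon$. The second inequality implies $M\le1+16N+40N\le57N$. $\square$

## A.5 Proof of Theorem 5

The outer loop is an accelerated inexact proximal point method [Monteiro and Svaiter, 2013, Lin et al., 2015] whose metric is learned. For positive weights $v_k$, write

$$\|g\|_v^2=\sum_kv_k\|g_k\|^2,\qquad\|d\|_{1/v}^2=\sum_k\frac{\|d_k\|^2}{v_k}.$$

**Lemma 7.** *Given a point $q$ and weights $v_k\ge1$ with $\sum_kv_k\le3K$, one can find $p$ and $g\in\partial\Psi(p)$ with*

$$\langle g,q-p\rangle\ge\tfrac12\|g\|_v^2\tag{10}$$

*in $O(K\log K)$ steps in expectation.*

*Proof.* Let $\chi_k=\psi_k+\|\cdot-q_k\|^2/(2v_k)$ and $Q=f+\sum_k\chi_k$. Let $\hat w$ minimize $Q$, and put $D=\|q-\hat w\|_{1/v}$ and $\operatorname{gap}(w)=Q(w)-Q(\hat w)$.

*Full steps.* Write $w+d$ as the average of the $K$ points obtained by adding $Kd_k$ to block $k$ of $w$. Convexity gives $f(w+d)\le f(w)+\langle\nabla f(w),d\rangle+\frac K2\|d\|^2$, so $\nabla f$ is $K$-Lipschitz.

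Let $w^+$ be the proximal gradient update of $w$ for $Q$ with step size $1/K$. It costs $K$ steps. By Beck and Teboulle [2009, Lemma 2.3], for all $w'$,

$$Q(w^+)\le Q(w')+\tfrac K2\|w'-w\|^2-\tfrac K2\|w'-w^+\|^2.$$

Taking $(w,w')=(q,\hat w)$, and then $w'=w$, gives

$$\operatorname{gap}(q^+)\le\tfrac32K^2D^2,\qquad\|w^+-w\|^2\le\tfrac2K\operatorname{gap}(w).\tag{11}$$

*Block steps.* A step on block $k$ replaces $w_k$ by the minimizer of

$$x\mapsto\langle\nabla_kf(w),x-w_k\rangle+\tfrac12\|x-w_k\|^2+\chi_k(x).$$

Compare it with $x=w_k+\lambda(\hat w_k-w_k)$, where $\lambda=1/(1+v_k)$. The function $\chi_k$ is $1/v_k$-strongly convex and $\lambda(1-\lambda)/v_k=\lambda^2$, so the quadratic terms cancel. The step therefore decreases $Q$ by at least

$$\frac{\langle\nabla_kf(w),w_k-\hat w_k\rangle+\chi_k(w_k)-\chi_k(\hat w_k)}{1+v_k}.$$

The numerators sum to at least $\operatorname{gap}(w)$. Drawing $k$ with probability proportional to $1+v_k$ thus multiplies the expected gap by at most $1-1/(4K)$.

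*The procedure.* Starting at $q^+$, take $\lceil4K\ln(288K^4)\rceil$ random block steps to reach $w$. Set

$$p=w^+,\qquad r=\nabla f(p)-\nabla f(w)-K(p-w),\qquad g_k=r_k+\frac{q_k-p_k}{v_k}.$$

The optimality condition for $w^+$ gives $r\in\partial Q(p)$, and hence $g\in\partial\Psi(p)$. By (11),

$$\|r\|_v^2\le3K\cdot4K^2\|p-w\|^2\le24K^2\operatorname{gap}(w).$$

Therefore $\mathbb E\|r\|_v^2\le D^2/8$, and $\|r\|_v\le D/2$ with probability at least $1/2$.

On that event, strong convexity gives $\|p-\hat w\|_{1/v}\le\|r\|_v$, so $\|q-p\|_{1/v}\ge D/2\ge\|r\|_v$. Now (10) follows from the identity

$$\|r\|_v^2=\|g\|_v^2-2\langle g,q-p\rangle+\|q-p\|_{1/v}^2.$$

Condition (10) can be checked, so we repeat the procedure until it holds. $\square$

**One stage.** A stage takes a point $w$ and a level $\epsilon$. Put

$$\tau=\frac4N,\qquad B=\frac{N\sqrt{K\epsilon}}{24\Lambda\sqrt{s+1}},\qquad\phi(\theta)=\cosh\|\theta\|.$$

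Initialize $b_k=1$ and $\theta_k=0$, where $\theta_k$ lies in block $k$. Repeat the following $N$ times.

1. Set $Z=\sum_k\phi(\theta_k)$, $\pi_k=\phi(\theta_k)/Z$, $z_k=B\nabla\phi(\theta_k)/Z$ and $v_k=b_k+K\pi_k$.
2. Apply Lemma 7 at $q=(1-\tau)w+\tau z$. Replace $w$ by $p$ if $\Psi(p)<\Psi(w)$.
3. Set $\mu=(\|g\|_v^2+2\tau\epsilon)^{1/2}$ and $a=\sqrt{K/N}\,g/\mu$. Call block $k$ *large* if $\|a_k\|>1$. Let $\bar a$ be $a$ with its large blocks set to zero.
4. Update $b_k\leftarrow b_k(1+\|a_k\|^2)$ and $\theta_k\leftarrow\theta_k-\bar a_k$.

Since $\|a\|_v^2\le K/N$ and $\|\nabla\phi\|\le\phi$, each iteration satisfies

$$\sum_kb_k\|a_k\|^2\le\frac KN,\qquad\sum_k\pi_k\|a_k\|^2\le\frac1N,\qquad\|z_k\|\le B\pi_k.\tag{12}$$

In particular, $\sum_kb_k\le2K$ throughout, so Lemma 7 applies. Indexing the iterations by $t$, the bound $b_k\le2K$ also gives

$$\sum_t\min\{1,\|a_{t,k}\|^2\}\le\Lambda\qquad\text{for every }k.\tag{13}$$

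We may assume that $\Psi(w^*)$ is finite. Let

$$\epsilon_*=\frac{576}{N^2}\Big(\frac{(s+1)\Lambda^2\|u\|_1^2}{K}+\sigma_s(u)^2\Big).$$

We claim that a stage with $\epsilon\ge\epsilon_*$ that starts with $\Psi(w)-\Psi(w^*)\le2\epsilon$ ends with $\Psi(w)-\Psi(w^*)\le\epsilon$. The condition on $\epsilon$ implies $\|u\|_1\le B$ and $\sigma_s(u)\le N\sqrt\epsilon/24$.

Suppose that the claim fails. Then $\Psi(w)-\Psi(w^*)>\epsilon$ throughout, and the decreases $d_t\ge0$ of $\Psi(w)$ sum to less than $\epsilon$. Let $S$ index the $\min\{s,K\}$ largest entries of $u$. Call an iteration *bad* if a block in $S$ is large, and *good* otherwise. By (13), at most $s\Lambda\le N/4$ iterations are bad.

**A lower bound on the good iterations.** With $w$ denoting the point before the replacement, we have

$$\tau(z-w^*)=(q-p)+(1-\tau)(p-w)+\tau(p-w^*).$$

By (10) and the subgradient inequality,

$$\tau\langle g,z-w^*\rangle\ge\tfrac12\|g\|_v^2+\Psi(p)-\Psi(w)+\tau\big(\Psi(w)-\Psi(w^*)\big)\ge\frac{\mu^2}{2}-d_t.$$

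Since $\mu\ge\sqrt{2\tau\epsilon}$, it follows that $\langle a_t,z_t-w^*\rangle\ge\sqrt{K\epsilon/8}\,\big(1-Nd_t/(4\epsilon)\big)$. Summing over at least $3N/4$ good iterations,

$$\sum_{t\text{ good}}\langle a_t,z_t-w^*\rangle\ge\frac{N\sqrt{K\epsilon}}{\sqrt{32}}.\tag{14}$$

**An upper bound on the same sum.** The left side of (14) equals

$$\sum_t\langle\bar a_t,z_t-w^*\rangle+\sum_{t\text{ bad}}\langle\bar a_t,w^*-z_t\rangle+\sum_{t\text{ good}}\langle a_t-\bar a_t,z_t\rangle+\sum_{t\text{ good}}\langle\bar a_t-a_t,w^*\rangle.$$

*First sum.* The Hessian of $\phi$ is at most $\phi$ times the identity, and $\phi(\theta-x)\le e^{\|x\|}\phi(\theta)$. For $\|x\|\le1$, Taylor's formula and $e^{\|x\|}-1-\|x\|\le\|x\|^2$ give

$$\phi(\theta-x)\le\phi(\theta)-\langle\nabla\phi(\theta),x\rangle+\phi(\theta)\|x\|^2.$$

By (12), iteration $t$ therefore increases $\ln Z$ by at most $1/N-\langle\bar a_t,z_t\rangle/B$. With $\theta'$ and $Z'$ the final values,

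$$\sum_t\langle\bar a_t,z_t\rangle\le B(1+\ln K-\ln Z'),\qquad-\sum_t\langle\bar a_t,w^*\rangle=\langle\theta',w^*\rangle\le B\max_k\|\theta_k'\|\le B\ln(2Z').$$

The first sum is thus at most $B(1+\Lambda)$.

*Second sum.* By (13) and the Cauchy–Schwarz inequality, $\sum_{t\text{ bad}}\|\bar a_{t,k}\|\le\Lambda\sqrt s$ for each $k$. By (12), $|\langle\bar a_t,z_t\rangle|\le B/\sqrt N$. The second sum is at most $B\Lambda\sqrt s+Bs\Lambda/\sqrt N\le\frac32B\Lambda\sqrt s$.

*Third sum.* A large block has $\|a_k\|\le\|a_k\|^2$. By (12), each term is at most $B/N$, so the sum is at most $B$.

*Fourth sum.* Only blocks outside $S$ contribute. The weight $b_k$ at least doubles whenever block $k$ is large, so the sum of $1/b_{t,k}$ over those iterations is at most $2$. By the Cauchy–Schwarz inequality and (12), the fourth sum is at most

$$\Big(\sum_{t,k}b_{t,k}\|a_{t,k}\|^2\Big)^{1/2}\Big(2\sum_{k\notin S}u_k^2\Big)^{1/2}\le\sqrt{2K}\,\sigma_s(u).$$

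Since $\Lambda\ge2$ and $2+\frac32\sqrt s\le\frac52\sqrt{s+1}$, the four sums total at most

$$\tfrac52B\Lambda\sqrt{s+1}+\sqrt{2K}\,\sigma_s(u)\le\frac{5/2+\sqrt2}{24}\,N\sqrt{K\epsilon}<\frac{N\sqrt{K\epsilon}}{6}.$$

This contradicts (14) and proves the claim.

Starting at $w=0$, run one stage for each $\epsilon=\epsilon_0/2,\dots,\epsilon_0/2^J$. No stage increases $\Psi$. As in Step 4 of Section A.2, the final excess is at most $\max\{2^{-J}\epsilon_0,2\epsilon_*\}$. Each of the $JN$ iterations takes $O(K\log K)$ steps in expectation. $\square$

## A.6 Proof of Corollary 6

Use the loss and penalties

$$\mathcal L(F)=\ln\sum_{i=1}^me^{-y_iF_i},\qquad\beta_k=\frac{\kappa\rho}{4}\Big(1+\frac{r_k}{\bar r}\Big).$$

The second derivative of $\mathcal L$ along a predictor is the variance of a variable with values in $[-1,1]$, so (1) holds.

Take as target $\lambda$ times the given convex combination. The quantity subtracted from $L(\alpha)$ in (4) is continuous in $\lambda$, equals $\ln m$ at zero, and is at most $\ln m-\lambda\rho/2$. It therefore equals $-1$ for some $\lambda\le2(1+\ln m)/\rho$. For this target, $\Delta=L+1$ and the tail $\sigma_s$ vanishes.

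Apply Theorem 1 with $\epsilon_0=1+\ln m$ and $J=\lceil\log_2\epsilon_0\rceil$. Take the least $N$ satisfying

$$N\ge16\Lambda(s+1),\qquad N\Gamma\ge\frac{4096(1+\ln m)^2}{\kappa^2\rho^2}\Big(\sum_ku_k\sqrt{c_k}\Big)^2.$$

The cost is as stated, and with probability at least $1-\delta$ the output has $L(\alpha)\le0$.

Its profile $u'$ is nonzero, because $L(0)=\ln m>0$. Moreover,

$$\min_iy_i(F_\alpha)_i\ge-\mathcal L(F_\alpha)\ge\sum_k\beta_ku_k'=\frac{\kappa\rho}{4}\Big(\|u'\|_1+\frac1{\bar r}\sum_ku_k'r_k\Big).$$

Dividing by $\|u'\|_1$ gives $\rho'\ge\frac{\kappa\rho}{4}(1+\bar r'/\bar r)$, which implies both inequalities. $\square$
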